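\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,enumitem,natbib}
\usepackage[ruled,linesnumbered,vlined,noend]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Tbias}{\mathrm{T}\mbox{-}\mathrm{Med}\mbox{-}\mathrm{bias}}
\newcommand{\RHull}{\mathrm{Rect}\mbox{-}\mathrm{Hull}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\htheta}{\widehat{\theta}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\title{Exact Multivariate Median Unbiasedness for\\ Rational Functions of Bounded Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

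\begin{document}
\maketitle

\begin{abstract}
An estimator of a vector has zero Tukey median bias if all of its linear combinations are median unbiased. We ask when this can hold exactly for a real-analytic function $\phi$ of a mean, given i.i.d.\ observations from an arbitrary distribution on a known compact convex set of fixed dimension. If the Jacobian of $\phi$ has rank at least three somewhere, we prove that a consistent sequence of randomized estimators with zero Tukey median bias at all large sample sizes exists if and only if $\phi$ is rational. For rational $\phi$ of any rank, the estimator can be chosen asymptotically efficient. For polynomial $\phi$, such as a mean or a covariance matrix, we also construct a root-$n$ consistent estimator whose error has an exactly uniform direction. Its orthant median bias is zero, and its rectangular hull has exactly the nominal coverage in finite samples. Finally, for distributions on the unit ball of an infinite-dimensional Hilbert space, the mean has honest confidence balls, yet every estimator with values in the space has worst-case Tukey median bias $1/2$.
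\end{abstract}

\section{Introduction}
Median unbiasedness turns estimation into inference. The range of $B$ independent median unbiased estimators of a scalar covers it with probability at least $1-2^{1-B}$, whatever their distribution. This is the basis of the HulC of \cite{kbw2024}. Conversely, \cite{kbw2023} showed that honest inference for a scalar requires an asymptotically median unbiased estimator. \cite{jain2023} carried these ideas to vector parameters. They defined rectilinear, Tukey, and orthant median bias through the probabilities that the estimation error assigns to coordinate half-spaces, to all half-spaces, and to orthants. They computed the coverage of the rectangular hull under zero orthant median bias and proved a necessity theorem for that notion. They also pointed out that an asymptotically normal estimator with correlated coordinates has an orthant median bias that does not vanish, and they suggested that their necessity theorem should extend to general cones and to infinite dimensions. Behind both remarks is an existence question: which vector parameters have median unbiased estimators, and what is the cost in accuracy?

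The classical exact answers concern one scalar at a time. They require a monotone likelihood ratio or an exponential family \citep{lehmann1959,pfanzagl1970,pfanzagl1979}, or symmetric data \citep{hodges1963}. For the mean of a distribution on $[0,1]$, one can round the data at random to $\{0,1\}$ and use binomial methods \citep[see][]{schlag2006}, but this replaces the true variance by the Bernoulli variance. In regular parametric models, median bias reduction attains order $n^{-3/2}$ for continuous data, for each coordinate \citep{kennepagui2017}; \cite{benussi2026} treat a chosen scalar function of the parameter. Negative results are known for unrestricted means \citep{bahadur1956} and for non-differentiable functionals \citep{hirano2012}.

Treating all linear combinations with one estimator is harder. Let $\bar X_n$ be the mean of a sample from a density with bounded support, mean $\mu$, and covariance $\Sigma$. For a fixed vector $c$, the Edgeworth expansion gives
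\[
\PP\left(\lambda^\top(\bar X_n+c/n-\mu)\le 0\right)=\frac12+\frac{\E[\{\lambda^\top(X_1-\mu)\}^3]-6(\lambda^\top c)(\lambda^\top\Sigma\lambda)}{6\sqrt{2\pi n}\,(\lambda^\top\Sigma\lambda)^{3/2}}+o(n^{-1/2}).
\]
A shift can cancel the second term for every $\lambda$ only if the cubic form is divisible by the quadratic form. This already fails for two independent skewed coordinates. One might therefore expect efficient estimators to have Tukey median bias of order $n^{-1/2}$.

We show that the bias can be removed completely, and we identify the parameters for which this is possible. Our setting is that of i.i.d.\ observations from an arbitrary distribution on a known compact convex set. The parameter is a function $\phi$ of the mean, the dimensions are fixed, and estimators may be randomized. The main results are the following.
\begin{enumerate}
\item If $\phi$ is rational without poles on the set, then for all large $n$ there is an estimator with exactly zero Tukey median bias that is asymptotically equivalent to the efficient estimator $\phi(\bar X_n)$ (Theorem~\ref{thm:rational}).
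\item If $\phi$ is real-analytic and its Jacobian has rank at least three somewhere, then rationality is necessary, even if only consistency is required (Theorem~\ref{thm:necessity}).
\item If $\phi$ is a polynomial, then the probability of every cone can be controlled exactly, as soon as $n$ exceeds the degree. In particular, the direction of the error can be made exactly uniform at the root-$n$ rate, at the price of a larger asymptotic variance (Theorem~\ref{thm:poly}).
\end{enumerate}
The first two results are a counterpart, for multivariate medians, of the theorem of \cite{halmos1946} that the parameters with mean unbiased estimators are polynomials in the distribution. We are not aware of an earlier estimator that is both exactly median unbiased and efficient in this model, even for a scalar mean. Our aim differs from that of work on short finite-sample confidence sets for means \citep{waudbysmith2024,ramdas2026}, where the guarantee is an inequality for coverage. Here the guarantee is an identity for the distribution of a point estimator.

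The construction uses the leave-one-out calculation of \cite{stein1972} and a semigroup solution of a Stein equation, as in \cite{barbour1990} and \cite{gotze1991}. In Stein's method, the remainder bounds an approximation error. We instead make the remainder a part of the density from which the estimator is drawn. Ratios are handled by clearing denominators, as in \cite{fieller1954}. The first step of the necessity proof is close to an argument of \cite{timorin2012} on maps that send lines to curves of bounded degree.

Section~\ref{sec:setting} fixes the definitions and illustrates the mechanism with a single observation. Section~\ref{sec:existence} gives the estimators and their consequences for hull confidence regions. Section~\ref{sec:necessity} contains the converse, and shows that necessity of Tukey median regularity for honest inference fails in infinite dimensions. Section~\ref{sec:discussion} lists limitations and open problems. All proofs are in the supplement.

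\section{Multivariate median bias and exact unbiasedness}\label{sec:setting}
Let $K\subset\R^m$ be compact and convex with non-empty interior, and let $\mathcal P(K)$ be the set of all distributions on $K$. We observe $X_1,\ldots,X_n$ i.i.d.\ from $P\in\mathcal P(K)$. The parameter is
\[
\theta_0=\phi(\mu)\in\R^d,\qquad \mu=\E[X_1],
\]
where $\phi$ is smooth near $K$, with Jacobian $D\phi$. The $X_i$ may be bounded features of the raw data, so this is the smooth function model. The estimator $\phi(\bar X_n)$ attains the nonparametric efficiency bound
\[
\Sigma_P:=D\phi(\mu)\,\mathrm{Cov}(X_1)\,D\phi(\mu)^\top .
\]
We write $\widehat\Sigma_n$ for the value of $\Sigma_P$ at the empirical distribution of $X_1,\ldots,X_n$.

An estimator is a Markov kernel from $K^n$ to $\R^d$. Following \cite{jain2023}, its Tukey median bias is
\[
\Tbias_P(\htheta_n;\theta_0):=\left(\frac12-\inf_{\lambda\in\R^d}\PP\big(\lambda^\top(\htheta_n-\theta_0)\ge0\big)\right)_+ .
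\]
We call $\htheta_n$ \emph{exactly median unbiased} if this is zero for every $P\in\mathcal P(K)$. The rectilinear median bias, which uses only $\lambda=\pm e_j$, is then zero as well. An estimator with a density has zero orthant median bias if its error gives probability $2^{-d}$ to each orthant. Each of these notions depends only on the probabilities of \emph{cones}, that is, Borel sets $\mathcal C$ with $t\mathcal C=\mathcal C$ for all $t>0$.

Randomization cannot be avoided, even for a Bernoulli mean. A non-randomized estimator takes finitely many values. Between two of them, the probability of overestimation is the probability of a fixed set of samples. This is a polynomial in $\mu$ with value $0$ or $1$ at $\mu=0$, so it cannot equal $1/2$ on an interval.

\paragraph{Example 1: A uniform direction from one observation.} Let $K$ be the unit ball of $\R^d$ and $\phi(\mu)=\mu$. Put $u(y)=(1+|y|)^{-d}/a_d$, where $|\cdot|$ is the Euclidean norm and $a_d$ is the area of the unit sphere. For $x\in K$,
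\[
q_x(y):=\dv\{(y-x)u(y)\}=\frac{d}{a_d}\,\frac{1+x^\top y/|y|}{(1+|y|)^{d+1}}
\]
is a probability density. Draw $\htheta$ from $q_{X_1}$. Since $q_x$ is affine in $x$, the unconditional density of $\htheta$ is $q_\mu$. For every unit vector $e$,
\[
\int_0^\infty q_\mu(\mu+re)\,r^{d-1}\,dr=\int_0^\infty \frac{\partial}{\partial r}\{r^du(\mu+re)\}\,dr=\frac1{a_d}.
\]
Thus the direction of $\htheta-\mu$ is uniform for every $P$, however skewed $P$ may be.\hfill$\diamond$

\medskip
The last calculation depends on $u$ only through its behaviour at infinity. We may therefore let $u$ depend on the other $n-1$ observations. The difficulty is to do so in a way that concentrates the density near $\phi(\bar X_n)$ and keeps it non-negative for every possible sample.

\section{Exactly median unbiased estimators}\label{sec:existence}
We first state the result for polynomial parameters and its consequences for inference. We then describe the construction and extend it to rational and to smooth parameters.

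\subsection{Cone probabilities for polynomial parameters}
Let $W$ have the spherically symmetric density $\rho(z)\propto\exp(-\sqrt{1+|z|^2})$ on $\R^d$, and let $G\sim N(0,I_d)$. They are independent of each other and of the data. Let $\Gamma$ be a Lipschitz map of the positive semidefinite $d\times d$ matrices into themselves such that $\Gamma(\Sigma)\succeq\Sigma$ for all $\Sigma$. This map will specify the asymptotic covariance.

\begin{theorem}\label{thm:poly}
Suppose that $\phi$ is a polynomial of degree at most $k$, where $k\ge1$. There are numbers $\sigma_n>0$ tending to zero and estimators $\htheta_n$, $n>k$, with Lebesgue densities, such that the following hold for every $P\in\mathcal P(K)$.
\begin{enumerate}
\item For every $n>k$ and every cone $\mathcal C$,
\begin{equation}\label{eq:cone}
\PP(\htheta_n-\theta_0\in\mathcal C)=\PP\left(\sigma_nW+\Gamma(\widehat\Sigma_{n-k})^{1/2}G\in\mathcal C\right).
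\end{equation}
In particular, $\htheta_n$ is exactly median unbiased.
\item As $n\to\infty$, $\sqrt n(\htheta_n-\theta_0)\overset{d}{\to}N(0,\Gamma(\Sigma_P))$.
\end{enumerate}
If $\Gamma(\Sigma)=\Sigma$, then $\sqrt n\{\htheta_n-\phi(\bar X_n)\}\to0$ in probability, uniformly in $P$. If $\Gamma(\Sigma)=\lambda_{\max}(\Sigma)I_d$, then $(\htheta_n-\theta_0)/|\htheta_n-\theta_0|$ is uniform on the sphere for every $n>k$ and every $P$.
\end{theorem}

The proof is in Section~\ref{app:poly}. We call the two special cases the \emph{efficient} and the \emph{isotropic} estimator. By the convolution theorem, a regular estimator with a normal limit has asymptotic covariance at least $\Sigma_P$, so the restriction $\Gamma(\Sigma)\succeq\Sigma$ is the natural one. The isotropic estimator has the smallest scalar covariance matrix that this restriction allows. Its rectilinear, Tukey, and orthant median biases are all zero.

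For estimators $\htheta^{(1)},\ldots,\htheta^{(B)}$, let $\RHull_B$ be the smallest axis-parallel box containing them. The next result is also proved in Section~\ref{app:poly}.

\begin{corollary}\label{cor:hull}
In the setting of Theorem~\ref{thm:poly}, compute $\htheta^{(1)},\ldots,\htheta^{(B)}$ from disjoint batches of a common size larger than $k$, with independent randomization. For every $P\in\mathcal P(K)$ and every $\lambda\ne0$,
\begin{align*}
\PP\left(\min_j\lambda^\top\htheta^{(j)}\le\lambda^\top\theta_0\le\max_j\lambda^\top\htheta^{(j)}\right)&=1-2^{1-B},\\
\PP\left(\theta_0\in\mathrm{conv}\{\htheta^{(1)},\ldots,\htheta^{(B)}\}\right)&=1-2^{1-B}\sum_{i=0}^{d-1}\binom{B-1}{i}.
\end{align*}
For the isotropic estimator, in addition, $\PP(\theta_0\in\RHull_B)=(1-2^{1-B})^d$.
\end{corollary}

Algorithm 1 of \cite{jain2023} randomizes $B$ so that $\E[(1-2^{1-B})^d]=1-\alpha$. With the isotropic estimator and batches of more than $k$ observations, its coverage is therefore exactly $1-\alpha$ for every $P\in\mathcal P(K)$.

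\subsection{The construction}\label{subsec:construction}
We describe the construction for $\phi=a/b$, where $a:\R^m\to\R^d$ and $b:\R^m\to\R$ are polynomials of degree at most $k$ and $b$ has no zero in $K$. The polynomial case is $b\equiv1$.

Fix $\sigma>0$ and $\eta\in(0,1]$. Let $\Omega$ be the convex set of pairs $\omega=(\Sigma,\Lambda)$ of $d\times d$ matrices with $0\preceq\Sigma\preceq\Lambda$. For $s\ge1$, let $p_{s,\omega}$ be the density of $s\sigma W+(s^2\Lambda-\Sigma)^{1/2}G$, and set
\begin{equation}\label{eq:kernels}
u_\omega:=\int_1^\infty\left(1-\frac\eta s\right)p_{s,\omega}\,\frac{ds}{s},
\qquad
h_\omega:=(1-\eta)\,p_{1,\omega}+\eta\int_1^\infty p_{s,\omega}\,\frac{ds}{s^2}.
\end{equation}
The function $u_\omega$ replaces $u$ in Example 1. The function $h_\omega$ is a probability density, and it describes the noise that will be added to $\phi(\bar X_n)$. Its second component has small mass and a heavy tail, and serves to dominate all remainders.

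\begin{lemma}\label{lem:flux}
For every $\omega=(\Sigma,\Lambda)\in\Omega$,
\begin{equation}\label{eq:stein}
\dv\{zu_\omega(z)\}-\tr\{\Sigma\nabla^2u_\omega(z)\}=h_\omega(z).
\end{equation}
Moreover, for every $x\in\R^d$ and every cone $\mathcal C$, the following integral converges absolutely and
\begin{equation}\label{eq:flux}
\int_{x+\mathcal C}\dv\{(z-x)u_\omega(z)\}\,dz=\PP(\sigma W+\Lambda^{1/2}G\in\mathcal C).
\end{equation}
\end{lemma}

The proof is in Section~\ref{app:flux}. Let $a^\sharp(x_1,\ldots,x_k)$ be the polarization of $a$: the symmetric function, affine in each argument, with $a^\sharp(x,\ldots,x)=a(x)$. Define $b^\sharp$ in the same way. If $X_I$ denotes the observations indexed by a set $I$ of size $k$, then $\E[a^\sharp(X_I)]=a(\mu)$ and $\E[b^\sharp(X_I)]=b(\mu)$. We write $\avg_I$ for the average over all such subsets of $\{1,\ldots,n\}$.

\begin{algorithm}[t]
\caption{The function $q$}\label{alg:q}
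\DontPrintSemicolon
\KwIn{$X_1,\ldots,X_n\in K$ with $n>k$; the polynomials $a,b$; the map $\Gamma$; constants $\sigma,\eta$.}
For each $I$, compute the mean $\mu_I$ and the plug-in estimate $\Sigma_I$ of $\Sigma_P$ from the observations \emph{outside} $I$. Put $\omega_I=(\Sigma_I,\Gamma(\Sigma_I))$.\;
Put $U_I(y)=n^{d/2}u_{\omega_I}\big(\sqrt n\{y-\phi(\mu_I)\}\big)$.\;
\Return $\displaystyle q(y)=\avg_I\ \frac{1}{b(\mu_I)}\dv\Big[\big\{b^\sharp(X_I)\,y-a^\sharp(X_I)\big\}\,U_I(y)\Big]$.
\end{algorithm}

Algorithm~\ref{alg:q} combines these ingredients. The individual terms of $q$ can be large and of either sign. The next lemma, proved in Section~\ref{app:positive}, shows that they cancel for every sample. Define
\[
\widehat\omega:=(\widehat\Sigma_n,\Gamma(\widehat\Sigma_n)),\qquad
\widehat h(y):=n^{d/2}h_{\widehat\omega}\big(\sqrt n\{y-\phi(\bar X_n)\}\big),\qquad
\bar\beta:=\int q(y)\,dy.
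\]

\begin{lemma}\label{lem:positive}
There is a constant $C_0$, depending only on $K,a,b,k,\Gamma$, such that for all $n>k$, $\sigma\ge n^{-1/2}$, $\eta\in(0,1]$, all samples in $K^n$, and all $y\in\R^d$,
\[
|\bar\beta-1|\le\frac{C_0}{n}
\qquad\mbox{and}\qquad
\big|q(y)-\bar\beta\,\widehat h(y)\big|\le C_0\,\frac{\sigma^{-1}+\sigma^{-3}}{\eta\sqrt n}\,\widehat h(y).
\]
If $b\equiv1$, then $\bar\beta=1$, and $C_0$ depends on $a$ only through $d$, $k$, and a bound on its coefficients.
\end{lemma}

For a fixed $\kappa\in(0,1/10]$, we choose
\begin{equation}\label{eq:tuning}
\eta=\eta_n:=n^{-\kappa},\qquad\sigma=\sigma_n:=\max\{1,4C_0\}\,\eta_n .
\end{equation}
Since $n^{-1/2}\le\eta_n^5$, Lemma~\ref{lem:positive} then gives
\begin{equation}\label{eq:sandwich}
\big|q-\bar\beta\,\widehat h\big|\le\frac{\eta_n}{2}\,\widehat h .
\end{equation}
When $b\equiv1$, it follows that $q$ is a probability density. The estimator of Theorem~\ref{thm:poly} is one draw from it.

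\subsection{Rational and smooth parameters}
For a non-constant denominator, $q$ need not integrate to one. Dividing by $\bar\beta$ would destroy exactness. We repair the mass by adding a signed density that is bisected by every hyperplane meeting $\phi(K)$. This preserves the probabilities of half-spaces, though not necessarily those of other cones.

\begin{theorem}\label{thm:rational}
Suppose that $\phi=a/b$ for polynomials $a,b$, where $b$ has no zero in $K$. For all sufficiently large $n$ there is an exactly median unbiased estimator $\htheta_n$ with a Lebesgue density, and $\sqrt n\{\htheta_n-\phi(\bar X_n)\}\to0$ in probability, uniformly over $\mathcal P(K)$.
\end{theorem}

The proof is in Section~\ref{app:rational}.

\paragraph{Example 2: Parameters that are covered.} Let $(Z,Y)$ have a known bounded support, and let $X$ collect the relevant monomials. Theorem~\ref{thm:poly} covers the mean of $Z$, its covariance matrix, and any finite collection of its cumulants. Theorem~\ref{thm:rational} covers the weighted mean $\E[YZ]/\E[Y]$ when $Y$ has a known positive lower bound. It also covers the ridge coefficient $(\E[ZZ^\top]+tI)^{-1}\E[ZY]$ for fixed $t>0$.\hfill$\diamond$

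\medskip
Other smooth parameters can be approximated by polynomials. This gives efficient estimators whose median bias, in all directions at once, is smaller than any prescribed power of $n$ (Section~\ref{app:smooth}).

\begin{corollary}\label{cor:smooth}
Suppose that $\phi$ is infinitely differentiable near $K$, and fix $A>0$. There are estimators with $\sqrt n\{\htheta_n-\phi(\bar X_n)\}\to0$ in probability for every $P\in\mathcal P(K)$, and
\[
\sup_{P\in\mathcal P(K)}\Tbias_P(\htheta_n;\theta_0)=O(n^{-A}).
\]
\end{corollary}

\section{Necessary conditions for median unbiasedness}\label{sec:necessity}
Section~\ref{sec:existence} assumed that the parameter is rational and that the observations lie in a bounded subset of a finite-dimensional space. We now examine these assumptions.

\subsection{Necessity of rationality}
By the \emph{rank} of $\phi$ we mean the largest rank of its Jacobian. We call $\phi$ \emph{algebraic} if each component satisfies $R(\phi_j(\mu),\mu)\equiv0$ for some non-zero polynomial $R$.

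\begin{theorem}\label{thm:necessity}
Let $\phi$ be real-analytic on a connected open neighbourhood of $K$. If $\phi$ has rank at least three, then the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There are estimators that are exactly median unbiased for all large $n$ and consistent at every $P\in\mathcal P(K)$.
\item The components of $\phi$ are rational functions.
\item There are estimators that are exactly median unbiased for all large $n$ and satisfy $\sqrt n\{\htheta_n-\phi(\bar X_n)\}\to0$ in probability, uniformly over $\mathcal P(K)$.
\end{enumerate}
If $\phi$ has rank two, then (a) implies that $\phi$ is algebraic.
\end{theorem}

The proof, in Section~\ref{app:necessity}, runs as follows. In a multinomial submodel, the probability of a half-space is a polynomial in $\mu$, and it equals $1/2$ whenever $\phi(\mu)$ lies on the boundary. This forces $\phi$ to be algebraic. A polynomial cannot distinguish between the branches of an algebraic function. In three dimensions, some real plane passes through both $\phi(\mu)$ and a second, possibly complex, branch. The resulting double zero prevents the estimator from putting any mass near the true value.

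\paragraph{Example 3: Parameters that are not covered.} Take $K=[1,2]^3$ and $\phi(\mu)=(\mu_1,\mu_2,\sqrt{\mu_3})$. Each coordinate has an efficient, exactly median unbiased estimator, because scalar median unbiasedness survives monotone transformations. By Theorem~\ref{thm:necessity}, the vector has no consistent, exactly median unbiased estimator. The proof of necessity uses only distributions on $m+1$ affinely independent points with means in a small ball. Hence the same negative conclusion holds for the vector of log-odds of a multinomial distribution with at least three categories, even if its probabilities are bounded away from zero.\hfill$\diamond$

\subsection{Unbounded and infinite-dimensional means}
In this subsection only, $K$ is any non-empty Borel subset of a separable Hilbert space $\mathbb H$, and $\mathcal P(K)$ consists of the distributions on $K$ with a finite first moment. The parameter is the mean. Estimators take values in $\mathbb H$, and $\lambda$ ranges over $\mathbb H$ in the definition of Tukey median bias.

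\begin{theorem}\label{thm:hilbert}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For some $n$, some estimator has $\sup_{P\in\mathcal P(K)}\Tbias_P(\htheta_n;\mu)<1/2$.
\item Some sequence of estimators has $\sup_{P\in\mathcal P(K)}\Tbias_P(\htheta_n;\mu)\to0$.
\item There is a positive semidefinite trace-class operator $S$ such that $\langle\lambda,x\rangle^2\le\langle\lambda,S\lambda\rangle$ for all $x\in K$ and $\lambda\in\mathbb H$.
\end{enumerate}
\end{theorem}

The proof (Section~\ref{app:hilbert}) uses the contamination argument of \cite{bahadur1956}. Enclosing ellipsoids play a similar role for mean unbiased private estimators in \cite{nikolov2024}.

In finite dimensions, (c) says that $K$ is bounded, so boundedness cannot be dropped from Theorem~\ref{thm:poly}. In infinite dimensions, the unit ball violates (c), and every estimator has worst-case Tukey median bias $1/2$ at every $n$. Yet by Chebyshev's inequality, the ball of radius $(n\alpha)^{-1/2}$ around $\bar X_n$ has coverage at least $1-\alpha$ for every $P$ on the unit ball. Thus the infinite-dimensional necessity statement suggested by \cite{jain2023} fails for half-spaces, if estimators take values in $\mathbb H$ and the bias is measured uniformly in $P$, as it is in \cite{kbw2023}.

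\section{Discussion}\label{sec:discussion}
For analytic functions of a bounded mean that have rank at least three, there is a dichotomy. A rational parameter can be estimated with zero Tukey median bias at no first-order cost in variance. Any other parameter cannot be estimated consistently with zero Tukey median bias, although the bias can be made of arbitrarily high order. For polynomial parameters, the exact coverage formula for the rectangular hull can be attained without any symmetry of the data.

These are existence results, and the estimators have practical drawbacks. They are randomized, the constant $C_0$ has not been optimized, and the second component of $h_\omega$ gives them an infinite first moment. It would be useful to know the smallest possible distance from $\phi(\bar X_n)$, and how it grows with the dimension. Two mathematical questions also remain. For rank two, we have shown that rationality is sufficient and that algebraicity is necessary, but we have not closed the gap. And Theorem~\ref{thm:rational} does not cover denominators that vanish on the boundary of $K$, as happens for least squares with a random design.

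\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``Exact Multivariate Median Unbiasedness for Rational Functions of Bounded Means''
\end{center}

\noindent The constants $C$ and $c$ are positive and may change from line to line. Matrices and pairs of matrices carry the Euclidean norm of their entries.

\section{Proof of Lemma~\ref{lem:flux}}\label{app:flux}
We begin with pointwise bounds. Write $\partial_\omega$ for the derivative along a segment in $\Omega$ traversed at unit speed.

\begin{lemma}\label{lem:bounds}
Let $\alpha$ be a multi-index and $j\in\{0,1\}$. With constants depending only on $d$ and $\alpha$,
\begin{align}
|\partial_z^\alpha\partial_\omega^j h_\omega(z)|&\le C\sigma^{-|\alpha|-2j}\,h_\omega(z),\label{eq:dh}\\
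|\partial_z^\alpha\partial_\omega^j u_\omega(z)|&\le C\eta^{-1}\sigma^{-|\alpha|-2j}\,h_\omega(z)\qquad\mbox{if }|\alpha|\ge1,\label{eq:du}\\
h_{\omega'}(z')&\le h_\omega(z)\exp\left(C|z'-z|/\sigma+C|\omega'-\omega|/\sigma^2\right).\label{eq:harnack}
\end{align}
\end{lemma}
\begin{proof}
Every derivative of positive order of $\sqrt{1+|z|^2}$ is bounded, so $|\partial^\alpha\rho|\le C\rho$. Scaling and convolving with a Gaussian measure give $|\partial_z^\alpha p_{s,\omega}|\le C(s\sigma)^{-|\alpha|}p_{s,\omega}$. The derivative of $p_{s,\omega}$ in a direction $(\dot\Sigma,\dot\Lambda)$ is $\frac12\tr\{(s^2\dot\Lambda-\dot\Sigma)\nabla^2p_{s,\omega}\}$. This follows from the Fourier transform, and holds for singular covariance matrices too. Hence
\[
|\partial_z^\alpha\partial_\omega^jp_{s,\omega}|\le Cs^{-|\alpha|}\sigma^{-|\alpha|-2j}\,p_{s,\omega}\qquad(s\ge1).
\]
Since $p_{s,\omega}\le C(s\sigma)^{-d}$, the integrals in \eqref{eq:kernels} converge and may be differentiated under the integral sign. This gives \eqref{eq:dh}. If $|\alpha|\ge1$, then $s^{-|\alpha|-1}\le s^{-2}$, and $\int_1^\infty p_{s,\omega}s^{-2}ds\le h_\omega/\eta$ gives \eqref{eq:du}. Finally, \eqref{eq:dh} bounds the first derivatives of $\log h$, which gives \eqref{eq:harnack}.
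\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flux}]
We omit the subscript $\omega$. The characteristic function of $p_s$ is $\chi_s(\xi)=F(s\xi)\exp(\xi^\top\Sigma\xi/2)$, where $F$ is that of $\sigma W+\Lambda^{1/2}G$. Therefore $s\partial_s\chi_s=\xi^\top\nabla\chi_s-(\xi^\top\Sigma\xi)\chi_s$, or equivalently
\[
\dv(zp_s)-\tr(\Sigma\nabla^2p_s)=-s\,\partial_sp_s .
\]
Multiply by $(1-\eta/s)/s$ and integrate by parts over $s\ge1$. Since $p_s\to0$ as $s\to\infty$, the right side becomes $h$. This proves \eqref{eq:stein}.

The integrand in \eqref{eq:flux} equals $h+\tr(\Sigma\nabla^2u)-x^\top\nabla u$. By \eqref{eq:du}, it is bounded by a multiple of $h$, so it is integrable. In polar coordinates $z=x+re$, it equals $r^{1-d}\partial_r\{r^du(x+re)\}$. It remains to find the limit of $r^du(x+re)$ as $r\to\infty$.

Write $p_s(z)=s^{-d}f_s(z/s)$, where $f_s$ is the density of $\sigma W+(\Lambda-s^{-2}\Sigma)^{1/2}G$. Let $f$ be the density of $\sigma W+\Lambda^{1/2}G$. Then $f_s\to f$ uniformly as $s\to\infty$, because $\rho$ is Lipschitz. Also $f_s(v)\le Ce^{-|v|/\sigma}$ with $C$ independent of $s$, because Gaussian vectors with covariance at most $\Lambda$ have uniformly bounded exponential moments. Substituting $t=r/s$ and using dominated convergence,
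\[
r^du(x+re)=\int_0^r\left(1-\frac{\eta t}{r}\right)f_{r/t}\big(t(e+x/r)\big)\,t^{d-1}\,dt\ \longrightarrow\ \int_0^\infty f(te)\,t^{d-1}\,dt .
\]
Integrating this limit over the unit vectors $e\in\mathcal C$ gives $\int_{\mathcal C}f$, which is \eqref{eq:flux}.
\end{proof}

\section{Proof of Lemma~\ref{lem:positive}}\label{app:positive}
The argument is deterministic. All $O(\cdot)$ terms are uniform in the sample, in $I$, $y$, $n>k$, $\sigma\ge n^{-1/2}$, and $\eta$. Put $T=\phi(\bar X_n)$, $J=D\phi(\bar X_n)$, $z=\sqrt n(y-T)$, and
\[
\beta_I=\frac{b^\sharp(X_I)}{b(\mu_I)},\qquad
\gamma_I=\frac{a^\sharp(X_I)-\phi(\mu_I)b^\sharp(X_I)}{b(\mu_I)},\qquad
\delta_I=\sqrt n\{T-\phi(\mu_I)\}.
\]
With $A_\omega(z):=\dv\{zu_\omega(z)\}$, Algorithm~\ref{alg:q} gives
\begin{equation}\label{eq:q-expanded}
n^{-d/2}q(y)=\avg_I\left[\beta_IA_{\omega_I}(z+\delta_I)-\sqrt n\,\gamma_I^\top\nabla u_{\omega_I}(z+\delta_I)\right].
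\end{equation}
Taking $\mathcal C=\R^d$ in \eqref{eq:flux} and varying $x$ shows that $\int A_\omega=1$ and $\int\nabla u_\omega=0$. Hence $\bar\beta=\avg_I\beta_I$, which equals one if $b\equiv1$.

\paragraph{Step 1: The coefficients.} Let $Y_i=X_i-\bar X_n$. Then $\mu_I-\bar X_n=-(n-k)^{-1}\sum_{i\in I}Y_i=O(1/n)$. Deleting $k$ observations also changes the empirical covariance by $O(1/n)$. Since $\phi$ is smooth near the convex set $K$ and $\Gamma$ is Lipschitz,
\begin{equation}\label{eq:increments}
\omega_I-\widehat\omega=O(1/n),\qquad \sqrt n\,\delta_I=J\sum_{i\in I}Y_i+O(1/n).
\end{equation}
In particular, $\delta_I=O(n^{-1/2})$. Define the symmetric multi-affine function $g=(a^\sharp-Tb^\sharp)/b(\bar X_n)$. The coefficients $\beta_I$ and $\gamma_I$ are bounded, and
\[
\beta_I=\frac{b^\sharp(X_I)}{b(\bar X_n)}+O(1/n),\qquad\gamma_I=g(X_I)+O(1/n).
\]
The function $x\mapsto g(x,\ldots,x)$ vanishes at $\bar X_n$ and has Jacobian $J$ there. By symmetry and multi-affinity,
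\begin{equation}\label{eq:g}
g(x,\bar X_n,\ldots,\bar X_n)=k^{-1}J(x-\bar X_n).
\end{equation}
The average over $I$ of a bounded symmetric function of $X_I$ differs by $O(1/n)$ from its expectation when the $k$ arguments are drawn from the sample with replacement. Under sampling with replacement, $b^\sharp$ has mean $b(\bar X_n)$, $g$ has mean zero, and \eqref{eq:g} is the conditional mean of $g$ given one argument. Together with \eqref{eq:increments}, this yields
\begin{equation}\label{eq:moments}
\bar\beta=1+O(1/n),\qquad\avg_I\gamma_I=O(1/n),\qquad\sqrt n\,\avg_I\gamma_I\delta_I^\top=\widehat\Sigma_n+O(1/n).
\end{equation}
For the last relation, each of the $k$ arguments contributes $k^{-1}J(n^{-1}\sum_iY_iY_i^\top)J^\top=\widehat\Sigma_n/k$.

\paragraph{Step 2: Taylor expansion.} Write $h,u,A$ for the functions with subscript $\widehat\omega$, and put $\tau=\eta^{-1}(\sigma^{-1}+\sigma^{-3})$. By \eqref{eq:harnack}, \eqref{eq:increments}, and $\sigma\ge n^{-1/2}$, we have $h_{\omega'}(z')\le Ch(z)$ whenever $\omega'$ lies between $\widehat\omega$ and $\omega_I$ and $z'$ lies between $z$ and $z+\delta_I$.

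By \eqref{eq:stein}, $A_\omega=h_\omega+\tr(\Sigma\nabla^2u_\omega)$. The mean value theorem, \eqref{eq:dh}, and \eqref{eq:du} give
\begin{align*}
|A_{\omega_I}(z+\delta_I)-A(z)|&\le\frac C\eta\left(\frac{\sigma^{-1}+\sigma^{-3}}{\sqrt n}+\frac{\sigma^{-2}+\sigma^{-4}}{n}\right)h(z)\le\frac{C\tau}{\sqrt n}\,h(z).
\end{align*}
Changing $\omega_I$ to $\widehat\omega$ and then expanding in $\delta_I$ with a second-order remainder gives
\[
|\nabla u_{\omega_I}(z+\delta_I)-\nabla u(z)-\nabla^2u(z)\delta_I|\le\frac{C}{\eta\sigma^3}\left(|\omega_I-\widehat\omega|+|\delta_I|^2\right)h(z)\le\frac{C\tau}{n}\,h(z).
\]
Also $|\nabla u|+|\nabla^2u|\le C\tau h$. Insert these bounds and \eqref{eq:moments} into \eqref{eq:q-expanded}:
\begin{align*}
n^{-d/2}q(y)&=\bar\beta\left[h(z)+\tr\{\widehat\Sigma_n\nabla^2u(z)\}\right]-\tr\{\widehat\Sigma_n\nabla^2u(z)\}+O(\tau n^{-1/2})\,h(z)\\
&=\bar\beta\,h(z)+O(\tau n^{-1/2})\,h(z).
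\end{align*}
This is the claim. When $b\equiv1$, the constants involve $a$ only through bounds on $a^\sharp$ and on the first two derivatives of $a$. These are controlled by its coefficients.\qed

\section{Proofs of Theorem~\ref{thm:poly} and Corollary~\ref{cor:hull}}\label{app:poly}
We first derive an identity for general $b$. Fix $I$ and condition on the observations outside $I$. This fixes $\mu_I$ and $U_I$, while
\[
\E[b^\sharp(X_I)y-a^\sharp(X_I)]=b(\mu)(y-\theta_0).
\]
So the term of $q$ indexed by $I$ has conditional mean $\{b(\mu)/b(\mu_I)\}\dv\{(y-\theta_0)U_I(y)\}$. For fixed $n$, the $L^1$ norms of these terms are bounded uniformly in the sample by Lemma~\ref{lem:bounds}, so Fubini's theorem applies. Use \eqref{eq:flux} with $x=\sqrt n\{\theta_0-\phi(\mu_I)\}$. Since all sets $I$ contribute equally, we obtain for any one of them
\begin{equation}\label{eq:master}
\E\int_{\theta_0+\mathcal C}q(y)\,dy=\E\left[\frac{b(\mu)}{b(\mu_I)}\,\mathbf 1\left\{\sigma W+\Gamma(\Sigma_I)^{1/2}G\in\mathcal C\right\}\right].
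\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $b\equiv1$ and $\kappa=1/10$ in \eqref{eq:tuning}. By \eqref{eq:sandwich}, $q$ is a probability density for every sample. Draw $\htheta_n$ from $q$. Since $\Sigma_I$ is distributed as $\widehat\Sigma_{n-k}$, identity \eqref{eq:master} is \eqref{eq:cone}. The random vector on its right side is centrally symmetric and has a density, so each half-space through the origin has probability $1/2$. If $\Gamma$ takes scalar matrices as values, that vector is spherically symmetric and its direction is uniform.

By \eqref{eq:sandwich} and \eqref{eq:kernels}, the conditional law of $\sqrt n\{\htheta_n-\phi(\bar X_n)\}$ given the data is within total variation distance $2\eta_n$ of the law of
\[
\sigma_nW+\{\Gamma(\widehat\Sigma_n)-\widehat\Sigma_n\}^{1/2}G .
\]
If $\Gamma(\Sigma)=\Sigma$, this vector tends to zero in probability, uniformly over samples. In general, $\widehat\Sigma_n\to\Sigma_P$ almost surely. So the conditional characteristic function converges almost surely to that of $N(0,\Gamma(\Sigma_P)-\Sigma_P)$. Combining this with $\sqrt n\{\phi(\bar X_n)-\theta_0\}\overset d\to N(0,\Sigma_P)$ proves part 2.
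\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
All three events depend only on the directions of the errors $\htheta^{(j)}-\theta_0$. By \eqref{eq:cone}, these directions are i.i.d., centrally symmetric, and almost surely in general position. The first formula follows at once, and the second is the formula of \cite{wendel1962} for such directions. For the isotropic estimator, the $Bd$ signs of the coordinates of the errors are independent and fair, which gives the third.
\end{proof}

\section{Proof of Theorem~\ref{thm:rational}}\label{app:rational}
Take $\Gamma(\Sigma)=\Sigma$ and $\kappa=1/(2d+8)$ in \eqref{eq:tuning}, so that $n^{-1/2}=\eta_n^{d+4}$. Let $R=\max_K|\phi|$.

Choose an even function $\nu_1\in C_c^\infty(\R)$ that has integral one and vanishes on $[-R,R]$. Its Fourier transform $\widehat\nu_1$ is an even, entire Schwartz function. Hence $\xi\mapsto\widehat\nu_1(|\xi|)$ is the Fourier transform of a real Schwartz function $\nu$ on $\R^d$. The projection of the signed density $\nu$ on any unit vector is $\nu_1$. Consequently,
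\begin{equation}\label{eq:neutral}
\int\nu=1,\qquad\int_{\{\lambda^\top y\ge t\}}\nu(y)\,dy=\frac12\quad\mbox{whenever }|\lambda|=1,\ |t|\le R.
\end{equation}
Define $q^*=q+(1-\bar\beta)\nu$. It integrates to one for every sample.

We show that $q^*\ge0$ for large $n$. Assume $\sigma=\sigma_n\le1$, and let $f_s$ be as in Section~\ref{app:flux}, with $\omega=\widehat\omega$. A centered Gaussian vector with bounded covariance has norm at most $\sigma$ with probability at least $c\sigma^d$. The density of $\sigma W$ is at least $c\sigma^{-d}$ on the ball of radius $\sigma$. Thus $f_s(0)\ge c$, uniformly in $s$, $n$, and the sample. Since $|\nabla\log f_s|\le1/\sigma$, it follows that $p_{s,\widehat\omega}(z)\ge cs^{-d}$ for $s\ge1+|z|/\sigma$. Therefore
\[
h_{\widehat\omega}(z)\ge c\,\eta_n(1+|z|/\sigma_n)^{-d-1},
\qquad\mbox{and so}\qquad
\widehat h(y)\ge c\,\eta_n^{d+2}n^{-1/2}(1+|y|)^{-d-1}.
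\]
As $|1-\bar\beta|\le C_0/n$ and $\nu$ is a Schwartz function, $|(1-\bar\beta)\nu|\le Cn^{-1/2}\eta_n^{-d-2}\,\widehat h=C\eta_n^2\,\widehat h$. With \eqref{eq:sandwich}, this gives
\begin{equation}\label{eq:qstar}
|q^*-\widehat h|\le\left(\frac{\eta_n}2+\frac{C_0}n+C\eta_n^2\right)\widehat h\le\eta_n\widehat h
\end{equation}
for all large $n$ and all samples. So $q^*$ is a probability density, and we draw $\htheta_n$ from it.

Let $\mathcal C=\{y:\lambda^\top y\ge0\}$ with $|\lambda|=1$. Applying \eqref{eq:master} to $\mathcal C$ and to $\R^d$ shows that $\E\int_{\theta_0+\mathcal C}q=\E[\bar\beta]/2$. Since $|\lambda^\top\theta_0|\le R$, \eqref{eq:neutral} gives
\[
\PP\big(\lambda^\top(\htheta_n-\theta_0)\ge0\big)=\frac12\E[\bar\beta]+\frac12\E[1-\bar\beta]=\frac12 .
\]
The asymptotic equivalence with $\phi(\bar X_n)$ follows from \eqref{eq:qstar}, as in the proof of Theorem~\ref{thm:poly}.\qed

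\section{Proof of Corollary~\ref{cor:smooth}}\label{app:smooth}
Choose an integer $k\ge4A+3$. Let $\widetilde\mu$ be the mean of the first $\lceil\sqrt n\rceil$ observations, and let $\widetilde\phi$ be the Taylor polynomial of $\phi$ of degree $k$ at $\widetilde\mu$. Its coefficients are bounded uniformly over $\widetilde\mu\in K$, so one constant $C_0$ serves for all of them in Lemma~\ref{lem:positive}. Let $\htheta_n$ be the efficient estimator of Theorem~\ref{thm:poly} for $\widetilde\phi$, computed from the remaining observations.

Fix a unit vector $\lambda$. Given $\widetilde\mu$, the variable $\lambda^\top\htheta_n$ exceeds $\lambda^\top\widetilde\phi(\mu)$ with probability $1/2$. By \eqref{eq:sandwich}, its density is at most $C\sqrt n/\sigma_n\le Cn$, because every one-dimensional projection of $p_{s,\omega}$ has density at most $C/\sigma$. Hence, uniformly in $P$,
\[
\Tbias_P(\htheta_n;\theta_0)\le Cn\,\E|\widetilde\phi(\mu)-\phi(\mu)|\le Cn\,\E|\widetilde\mu-\mu|^{k+1}\le Cn^{1-(k+1)/4}\le Cn^{-A}.
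\]
Let $\bar X'$ be the mean of the remaining observations. Then $\htheta_n-\widetilde\phi(\bar X')=o_P(n^{-1/2})$, $\widetilde\phi(\bar X')-\phi(\bar X')=O_P(n^{-(k+1)/4})$, and $\bar X'-\bar X_n=O_P(n^{-3/4})$. These give the asymptotic equivalence.\qed

\section{Proof of Theorem~\ref{thm:necessity}}\label{app:necessity}
Clearly (c) implies (a). Suppose (b) holds, and write $\phi_j=a_j/b_j$ in lowest terms. Near each point of $K$, $\phi_j$ extends holomorphically. If $b_j$ vanished at such a point, then $a_j=b_j\phi_j$ would vanish on a piece of the complex hypersurface $\{b_j=0\}$, and the two polynomials would share a factor. So $\prod_jb_j$ has no zero in $K$, and Theorem~\ref{thm:rational} gives (c).

Now assume (a). Let $r=2$ if $\phi$ has rank two, and $r=3$ if its rank is at least three. The $r\times d$ matrices $L$ for which $L\phi$ has rank $r$ form a non-empty open set, so their rows span $\R^d$. The estimators $L\htheta_n$ satisfy (a) for $L\phi$. Both algebraic and rational functions are closed under linear combinations. We may therefore assume that $d\in\{2,3\}$ and that $\phi$ has rank $d$. By analyticity, $D\phi$ has rank $d$ on a dense open set. We consider only those $n$ for which $\htheta_n$ is exactly median unbiased.

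Fix $m+1$ affinely independent points of $K$, and let $\Delta$ be an open ball in their convex hull. For $\mu\in\Delta$, let $P_\mu$ be the distribution on these points with mean $\mu$. Its weights are positive and affine in $\mu$. Let $Q_\mu$ be the law of $\htheta_n$ under $P_\mu$. For fixed $n$, it is a mixture of finitely many fixed probability measures, with positive weights that are polynomials in $\mu$ of degree at most $n$. Thus, for a non-constant affine function $\ell$ on $\R^d$,
\[
f_\ell(\mu):=Q_\mu(\ell\ge0)-\frac12
\]
is a polynomial of degree at most $n$, bounded by $1/2$ on $\Delta$. Call $\ell$ \emph{null} if $Q_\mu(\ell=0)=0$; this does not depend on $\mu$. Exact median unbiasedness gives
\begin{equation}\label{eq:vanish}
f_\ell(\mu)=0\quad\mbox{whenever $\ell$ is null, $\mu\in\Delta$, and }\ell(\phi(\mu))=0 .
\end{equation}

\paragraph{Step 1: $\phi$ is algebraic.} By passing to pairs of coordinates, assume for this step that $d=2$. On a small open subset of $\Delta$, choose analytic coordinates $\mu=\Psi(y_1,y_2,w)$ with $\phi(\Psi(y_1,y_2,w))=(y_1,y_2)$, where $(y_1,y_2)$ ranges over a square and $w$ over a ball around $0\in\R^{m-2}$. Let $(t_1,t_2)$ be a point of the square that is not an atom of $Q_\mu$ for any $n$. This excludes countably many points. Consider the lines through it given by
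\[
\ell_s(y)=y_2-t_2-s(y_1-t_1),\qquad|s|<1 .
\]
For each $n$, all but countably many $\ell_s$ are null. For small $\varepsilon>0$, the parameter value $(t_1,t_2+\varepsilon)$ has distance at least $\varepsilon/\sqrt2$ from all these lines. By consistency at that value, we can fix $n$ so that none of the polynomials $f_{\ell_s}$ is identically zero.

For a polynomial $f$ of degree at most $n$, consider the requirement that all Taylor coefficients of
\[
(x,w)\mapsto f\big(\Psi(t_1+x,\,t_2+sx,\,w)\big)
\]
vanish at the origin. This is a homogeneous linear system in the finitely many coefficients of $f$, and its entries are polynomials in $s$. By \eqref{eq:vanish}, it has the non-zero solution $f_{\ell_s}$ for infinitely many $s$. So its maximal minors vanish identically, and it has a non-zero solution over the field $\R(s)$. Clearing denominators, we obtain a non-zero polynomial $R(s,\mu)$ such that
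\[
R\left(\frac{\phi_2(\mu)-t_2}{\phi_1(\mu)-t_1},\ \mu\right)=0
\]
on an open set of $\mu$. By analytic continuation, $(\phi_2-t_2)/(\phi_1-t_1)$ is algebraic over $\R(\mu)$. Repeat the argument at a second point $(t_1,t_2')$ and subtract. Then $(t_2'-t_2)/(\phi_1-t_1)$ is algebraic, and hence so are $\phi_1$ and $\phi_2$. This proves the assertion for rank two. From now on $d=3$.

\paragraph{Step 2: $f_\ell$ vanishes on all branches.} Let $V\subset\CC^m\times\CC^3$ be the Zariski closure of the graph of $\phi$. It is irreducible, because analytic functions on a connected open set form an integral domain. It has dimension $m$ by Step 1, and its projection to $\CC^3$ has dense image because $\phi$ has rank three.

We use Bertini's irreducibility theorem \citep[Theorem 3.3.1]{lazarsfeld2004}: if a morphism from an irreducible complex variety to a projective space has image of dimension at least two, then the preimage of every hyperplane in a non-empty Zariski open set is irreducible. Thus
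\[
V_\ell:=\{(\mu,y)\in V:\ell(y)=0\}
\]
is irreducible for Lebesgue almost every real $\ell$. For fixed $n$, almost every $\ell$ is also null, since a family of parallel planes has only countably many members of positive mass. Call $\ell$ \emph{general} if it has both properties.

Suppose that $\ell$ is general and that $\ell(\phi(\mu_1))=0$ at some $\mu_1\in\Delta$ where $D\phi$ has rank three. Near $\mu_1$, the set $\{\ell\circ\phi=0\}$ is a smooth real-analytic hypersurface. By \eqref{eq:vanish}, $f_\ell$ vanishes on it, and hence on its local complexification. The graph of $\phi$ over this complexification is a complex manifold of dimension $m-1$ in $V_\ell$. Since $V_\ell$ is irreducible of dimension $m-1$, this manifold is Zariski dense in it. Therefore
\begin{equation}\label{eq:allbranches}
f_\ell(\mu)=0\qquad\mbox{for all }(\mu,y)\in V_\ell .
\end{equation}

\paragraph{Step 3: A plane through two branches.} Suppose that $\phi$ is not rational. Then the projection $V\to\CC^m$ has degree at least two. Outside a proper algebraic subset of $\CC^m$, it is an unramified covering. After enlarging that subset, every local branch has a Jacobian of rank three. Indeed, this holds on an open part of the graph of $\phi$, so by irreducibility it fails only within a proper subvariety of $V$.

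Choose $\mu_0\in\Delta$ outside the exceptional set. Near $\mu_0$ there is a second holomorphic branch $\psi$, with $(\mu,\psi(\mu))\in V$ and $\psi(\mu)\ne\phi(\mu)$. The real and imaginary parts of $\psi(\mu)-\phi(\mu)$ span a subspace of $\R^3$ of dimension at most two. After moving $\mu_0$ slightly, this dimension is constant for real $\mu$ near $\mu_0$. So there is a smooth real unit vector $\lambda(\mu)$ orthogonal to that subspace.

Choose $v\in\R^m$ with $\lambda(\mu_0)^\top D\phi(\mu_0)v\ne0$ and $\lambda(\mu_0)^\top D\psi(\mu_0)v\ne0$. Restrict to the line $\mu=\mu_0+\zeta v$, and write $\phi(\zeta),\psi(\zeta),f_\ell(\zeta)$ for the restrictions, and $\lambda(s),Q_s$ when $\zeta=s$ is real. There is $s_0>0$, independent of $n$, such that for real $|s|\le s_0$ the point $\mu_0+sv$ stays in the neighbourhood just chosen,
\begin{equation}\label{eq:common}
t(s):=\lambda(s)^\top\phi(s)=\lambda(s)^\top\psi(s),
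\end{equation}
and $\lambda(s)^\top\phi'(s)$ and $\lambda(s)^\top\psi'(s)$ are bounded away from zero.

\paragraph{Step 4: Thin slabs have very small mass.} Fix $n$; constants may now depend on $n$. We claim that, for all small $\varepsilon>0$,
\begin{equation}\label{eq:slab}
Q_0\big(\{y:|\lambda(s)^\top y-t(s)|<\varepsilon\}\big)\le C\varepsilon^2\qquad\mbox{for all }|s|\le s_0 .
\end{equation}
Let $\ell(y)=\lambda^\top y-t$, where $|\lambda-\lambda(s)|\le\varepsilon$ and $|t-t(s)|\le2\varepsilon$. By \eqref{eq:common}, both $\ell(\phi(s))$ and $\ell(\psi(s))$ are $O(\varepsilon)$. By the inverse function theorem, $\ell\circ\phi$ has a real zero $\zeta_1$ and $\ell\circ\psi$ has a complex zero $\zeta_2$, both within $C\varepsilon$ of $s$. The constant is uniform in $s$ by compactness.

For almost every such $(\lambda,t)$, the function $\ell$ is general and $\zeta_1\ne\zeta_2$. To see the latter, note that $\lambda^\top(\psi-\phi)$ is not identically zero for almost every $\lambda$. It then has countably many zeros, so $\zeta_1=\zeta_2$ is possible for only countably many $t$.

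For these $\ell$, \eqref{eq:allbranches} gives $f_\ell(\zeta_1)=f_\ell(\zeta_2)=0$. The polynomials $f_\ell(\zeta)$ have degree at most $n$ and are bounded by $1/2$ on $[-s_0,s_0]$, so their coefficients are uniformly bounded. Dividing out the two zeros yields
\[
|f_\ell(s)|\le C\,|s-\zeta_1|\,|s-\zeta_2|\le C\varepsilon^2 .
\]
Let $(\lambda,t)$ tend through such values to $(\lambda(s),t(s)-\varepsilon)$, and separately to $(\lambda(s),t(s)+\varepsilon)$. Fatou's lemma gives
\[
Q_s\big(\lambda(s)^\top y>t(s)-\varepsilon\big)\le\tfrac12+C\varepsilon^2,\qquad
Q_s\big(\lambda(s)^\top y<t(s)+\varepsilon\big)\le\tfrac12+C\varepsilon^2 .
\]
The two half-spaces cover $\R^3$, so their intersection has $Q_s$-mass at most $2C\varepsilon^2$. Finally, $Q_0\le CQ_s$, because the mixture weights are bounded below for $|s|\le s_0$. This proves \eqref{eq:slab}.

\paragraph{Step 5: Contradiction.} The function $F(s,y)=\lambda(s)^\top\{y-\phi(s)\}$ vanishes at $(0,\phi(0))$. Its derivative in $s$ there is $-\lambda(0)^\top\phi'(0)\ne0$. By the implicit function theorem, there is a ball $\mathcal B$ around $\phi(0)$ such that each $y\in\mathcal B$ satisfies $F(s,y)=0$ for some $|s|\le s_0$. This ball does not depend on $n$. Since $F$ is Lipschitz in $s$, uniformly on $\mathcal B$, the ball is covered by $O(1/\varepsilon)$ of the slabs in \eqref{eq:slab}. Hence $Q_0(\mathcal B)\le C\varepsilon$, and letting $\varepsilon\to0$ gives $Q_0(\mathcal B)=0$.

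So for every large $n$, under $P_{\mu_0}$, the estimator avoids a fixed neighbourhood of the true value. This contradicts consistency, and (a) implies (b).\qed

\section{Proof of Theorem~\ref{thm:hilbert}}\label{app:hilbert}
Clearly (b) implies (a). Assume (a), with worst-case bias at most $1/2-3c$ for some $c>0$. Fix $x_0\in K$, and let $Z$ have the law of $\htheta_n-x_0$ when all observations equal $x_0$. Choose $R$ with $\PP(\|Z\|>R)\le c$, and put $\varepsilon=c/n$.

For $x\in K$, take $P=(1-\varepsilon)\delta_{x_0}+\varepsilon\delta_x$. All observations equal $x_0$ with probability at least $1-c$. Hence, for every $\lambda$,
\[
3c\le\PP\big(\langle\lambda,\htheta_n-\mu\rangle\ge0\big)\le2c+\PP\big(\langle\lambda,Z\rangle\ge\varepsilon\langle\lambda,x-x_0\rangle,\ \|Z\|\le R\big).
\]
Replacing $\lambda$ by $-\lambda$ if necessary, we get
\[
c\,\varepsilon^2\langle\lambda,x-x_0\rangle^2\le\langle\lambda,S_0\lambda\rangle,\qquad S_0:=\E[Z\otimes Z\,\mathbf 1\{\|Z\|\le R\}].
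\]
The operator $S_0$ does not depend on $x$ and has trace at most $R^2$. So (c) holds with $S=2S_0/(c\varepsilon^2)+2x_0\otimes x_0$.

Assume (c). Let $\htheta_n=\bar X_n+n^{-1/4}G_S$, where $G_S$ is an independent centered Gaussian element of $\mathbb H$ with covariance $S$. Fix $\lambda$ and put $v=\langle\lambda,S\lambda\rangle^{1/2}$. If $v=0$, then $\langle\lambda,\htheta_n-\mu\rangle=0$ almost surely. Otherwise $\E|\langle\lambda,\bar X_n-\mu\rangle|\le v/\sqrt n$, and conditioning on the data gives
\[
\left|\PP\big(\langle\lambda,\htheta_n-\mu\rangle\ge0\big)-\frac12\right|\le\frac{n^{1/4}\,\E|\langle\lambda,\bar X_n-\mu\rangle|}{\sqrt{2\pi}\,v}\le n^{-1/4}.
\]
This proves (b).\qed

\end{document}
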